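# How Much Distortion Can a Few Counterfactual Questions Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paying a subject for a belief about her own choice can change that choice. The Counterfactual Scoring Rule of Chen, Wang and Zhang (2026) avoids this whatever the task payoffs, but may need one question per action. We study the least distortion attainable with $m$ questions, per unit of incentive to report truthfully. States and actions are finite, task payoffs are private, and each action triggers a fixed list of expectation questions. For every statistic and every connected adjacency graph, we characterize the least distortion by how well the statistic can be approximated in low rank on balls of the graph. The characterization is tight up to polylogarithmic factors in the distortion and in $m$. We also find the worst case over statistics up to constant factors in both, provided there are more than $101m$ actions and at least of order $m\log^2m$ states. On a line with $N$ states it is of order $\min\{1,\log(N/m)/m\}$. The upper bounds come from a new Nested Scoring Rule. Quadratic scoring can require quadratically more questions.

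## 1. Introduction

Many experiments ask subjects to make a choice and then to assess it. A subject picks a portfolio and states the chance that its return falls in some range, or takes a test and states the chance that she passed. Once the assessment is paid, some choices lead to a more profitable question than others, and the subject may abandon the choice she prefers. Pęski and Stewart (2025) show that for many natural questions no payment for a single report avoids this.

Chen, Wang and Zhang (2026, henceforth CWZ) propose a remedy. Their Counterfactual Scoring Rule (CSR) asks about the statistic $Y$ under every action, or under enough actions to span the rows of the matrix $Y(a,\theta)$. It uses no information about task payoffs, which matters in lottery and investment tasks, where preferences are what the experiment measures. But the rank of $Y$ can be large. CWZ therefore suggest a "coarse" CSR that accepts some distortion in return for a shorter questionnaire. They leave the terms of that exchange unexamined.

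This paper determines them. We require that a misreport of size $x$ cost the subject at least $x^2$, since otherwise distortion could be reduced just by shrinking the stakes. We measure distortion by the largest premium that the belief payment offers for one action over an adjacent one. Let $\delta_m$ be the least distortion attainable with $m$ questions.

The first result, Theorem 1, applies to each statistic and each connected adjacency graph. On a ball of radius $\rho$, approximate $Y$ as well as possible by $m$ action-independent statistics. Square the error and divide by $\rho$. The largest such ratio determines $\delta_m$, up to polylogarithmic factors in the distortion and in $m$. For interval questions with $n$ states and $n$ actions on a line, for example, distortion $\varepsilon$ takes only $\varepsilon^{-1/2}$ questions, up to powers of $\log n$. Zero distortion can take $n-1$.

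The second result, Theorem 2, removes the logarithmic slack in the worst case. Let $\rho_m$ be the least radius at which some ball holds more than $m$ actions, and let $N$ be the number of states. The worst statistic has distortion of order $\min\{1,\log(N/m)/\rho_m\}$, up to constant factors in $m$. The lower bound assumes more than $101m$ actions and $N$ at least of order $m\log^2m$.

Both upper bounds rest on one mechanism. It asks for the counterfactuals near the chosen action and averages, over all radii, a score for the answers within that radius. The score has the property that answering more questions never lowers its value. Balls around adjacent actions interlace, so the difference between their averages telescopes. Squared-error scores cannot match this rate (Proposition 3).

Section 2 gives the model and the mechanism. Section 3 proves the characterization and applies it. Section 4 treats the worst case. Section 5 compares the results with those of CWZ, and Section 6 discusses related work.

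## 2. The Elicitation Problem

There are $N\ge3$ states $\theta\in\Theta$ and $n\ge2$ actions $a\in A$. Beliefs $p\in\Delta(\Theta)$ are column vectors. Payoffs and questions are row vectors, so $Zp$ is the expectation of $Z$. The subject knows her belief $p$ and her task payoffs $u(a)\in\mathbb R^\Theta$. The experimenter wants to learn $Y(a)p$ for the chosen action $a$, where $Y(a)\in[-1,1]^\Theta$.

Fix a connected graph $G$ on $A$, with distance $d$ and closed balls $B(a,\rho)$. We think of $G$ as the adjacency graph, which joins two actions if they can be the only optimal ones. It is a line for a strictly concave choice of a quantity, a grid for several separate such choices, and complete for an unstructured choice. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1. Rules and Distortion

**Definition 1.** An *$m$-question rule* assigns to each action $a$ a matrix $X(a)$ with at most $m$ rows, the first of which is $Y(a)$. It specifies bounded payments $S(r,a,\theta)$ for reports $r\in X(a)\Delta(\Theta)$. Writing $v_a(p)=\mathbb E_pS(X(a)p,a,\theta)$ for the value of truthful reporting, we require
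$$v_a(p)-\mathbb E_pS(r,a,\theta)\ \ge\ \big(r_1-Y(a)p\big)^2\qquad\text{for all }a,p,r.\tag{1}$$

The subject chooses $a$ to maximize $u(a)p+v_a(p)$. Our lower bounds use only (1). The rules we construct also give strict incentives for every supplemental answer.

**Definition 2.** The *distortion* of a rule is the supremum of $|v_a(p)-v_b(p)|$ over beliefs $p$ and edges $ab$ of $G$. Its infimum over $m$-question rules is $\delta_m=\delta_m(Y)$.

**Lemma 1.** *The distortion is the least $\delta\ge0$ with the following property. For every $u$ and $p$, if $a$ is optimal in the task and the subject chooses $b$, then $u(a)p-u(b)p\le\delta\,d(a,b)$. This remains true if $u$ is restricted to the form $u_0(a,\theta)+t(a)$, with $u_0$ fixed and the taste $t$ arbitrary.*

*Proof.* If $b$ is chosen, then $u(a)p-u(b)p\le v_b(p)-v_a(p)$. The right side is at most $d(a,b)$ times the distortion. Conversely, suppose $v_b(p)-v_a(p)>x>0$ on an edge $ab$. Choose $t$ so that $a$ beats $b$ by $x$ at $p$ and all other actions are far worse. The subject chooses $b$ and loses $x$. ∎

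Two consequences of (1) drive all the lower bounds.

**Lemma 2.** *Let $P$ be a finitely supported random belief with mean $p$.*

1. *If $X(a)P$ is constant, then $\mathbb Ev_a(P)=v_a(p)$.*
2. *In all cases, $\mathbb Ev_a(P)\ge v_a(p)+\mathbb E\big(Y(a)(P-p)\big)^2$.*

*Proof.* The expected payment from a fixed report is linear in the belief, which gives part 1. For part 2, apply (1) to the belief $P$ and the report $X(a)p$, and take expectations. ∎

### 2.2. The Nested Scoring Rule

Put $\ell=2\ln N$ and $s=\ell/(\ell-1)\in(1,2)$, and define $F(x)=e\ell\,\|x\|_s^2$ on $\mathbb R^\Theta$. By the uniform convexity inequality of Ball, Carlen and Lieb (1994), $\|y\|_s^2$ exceeds its tangent at $x$ by at least $(s-1)\|y-x\|_s^2$. Since $s-1\ge1/\ell$ and $\|x\|_1\le N^{1/\ell}\|x\|_s=\sqrt e\,\|x\|_s$,
$$F(y)-F(x)-\nabla F(x)(y-x)\ \ge\ \|y-x\|_1^2.\tag{2}$$

Let $D$ be a linear space of questions containing the constant $\mathbf 1$. Suppose the subject answers these questions as if her belief were $q$. Let $\pi_D(q)$ minimize $F$ over all $x\in\mathbb R^\Theta$ with $Zx=Zq$ for every $Z\in D$. It depends on $q$ only through her answers. With $\pi=\pi_D(q)$ and $\mathbf e_\theta$ the point mass at $\theta$, define
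$$H_D(q)=F(\pi),\qquad S_D(q,\theta)=F(\pi)+\nabla F(\pi)(\mathbf e_\theta-\pi).$$
This is a maximum-entropy score in the sense of Grünwald and Dawid (2004) and Abernethy et al. (2014). We use a norm in place of entropy to keep payments bounded.

**Lemma 3.**

1. *$\mathbb E_pS_D(p,\theta)=H_D(p)$. Moreover, $H_D(p)-\mathbb E_pS_D(q,\theta)\ge(Zp-Zq)^2$ for all $Z\in D$ with $\|Z\|_\infty\le1$.*
2. *If $D\subseteq D'$, then $H_D\le H_{D'}\le F$.*
3. *If $D$ contains the indicators of a partition of $\Theta$ into groups of at most $g$ states, then $F(p)-H_D(p)\le2e\ln g$.*
4. *$|S_D|\le6e\ln N$.*

*Proof.* The first-order condition for $\pi=\pi_D(q)$ is $\nabla F(\pi)\in D$. Hence
$$\mathbb E_pS_D(q,\theta)=F(\pi)+\nabla F(\pi)(\pi_D(p)-\pi).$$
This equals $H_D(p)$ when $q=p$. By (2), it falls short of $H_D(p)$ by at least $\|\pi_D(p)-\pi\|_1^2\ge(Zp-Zq)^2$. This proves part 1. Part 2 holds because adding constraints raises a minimum, and $p$ is always feasible.

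For part 3, the vector of least norm with the same group totals as $p$ is the vector $\bar p$ that spreads each total evenly. On each group, $\|p\|_s\le\|p\|_1\le g^{1/\ell}\|\bar p\|_s$. Hence $F(\bar p)\ge g^{-2/\ell}F(p)$, and
$$F(p)-H_D(p)\le F(p)-F(\bar p)\le e\ell\,(1-g^{-2/\ell})\le2e\ln g.$$

For part 4, homogeneity gives $S_D(q,\theta)=\nabla F(\pi)\mathbf e_\theta-F(\pi)$. Since $\|\pi\|_s\le1$, we have $\|\nabla F(\pi)\|_\infty\le2e\ell$ and $F(\pi)\le e\ell$. ∎

Now let $Z$ be an action-dependent statistic with $\|Z(b)\|_\infty\le\epsilon$ for all $b$. Fix an integer $\rho\ge0$. Let $D_0$ be spanned by the indicators of a partition of $\Theta$ into groups of at most $g$ states; a single group is allowed. Put
$$D(a,j)=D_0+\operatorname{span}\{Z(b):b\in B(a,j)\}.$$
After action $a$, the **Nested Scoring Rule** of radius $\rho$ proceeds as follows.

1. The subject reports the probability of each group of states.
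2. For each $b\in B(a,\rho)$, she reports her expectation of $Z$ had she chosen $b$.
3. She is paid $\dfrac{\epsilon^2}{\rho+1}\displaystyle\sum_{j=0}^{\rho}S_{D(a,j)}(q,\theta)$, where $q$ is any belief consistent with her answers.

**Proposition 1.** *Under the Nested Scoring Rule, truthful reporting is uniquely optimal, and misreporting $Z(a)p$ by $x$ costs at least $x^2$. The distortion is at most $2e\,\epsilon^2\ln g/(\rho+1)$.*

*Proof.* The incentive claims follow from Lemma 3(1). If $a$ and $b$ are adjacent, then $D(a,j)\subseteq D(b,j+1)$. By Lemma 3(2) and 3(3),
$$\sum_{j=0}^{\rho}H_{D(a,j)}-\sum_{j=0}^{\rho}H_{D(b,j)}\ \le\ H_{D(a,\rho)}-H_{D(b,0)}\ \le\ 2e\ln g.$$
The same bound holds with $a$ and $b$ exchanged. ∎

## 3. Local Width and Least Distortion

### 3.1. The Characterization

**Definition 3.** For $B\subseteq A$, the *width* $w_m(B)$ is the minimum of
$$\max_{b\in B}\ \min_{Z\in D}\|Y(b)-Z\|_\infty$$
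over linear spaces $D\ni\mathbf 1$ of dimension at most $m+1$. The *local width* of $Y$ is
$$\omega_m=\max_{a\in A,\ \rho\ge1}\ \frac{w_m(B(a,\rho))^2}{\rho}.$$

The minimum is attained by compactness, and $w_m(B)\le1$.

**Theorem 1.** *For every connected graph $G$, every $Y$ and every $m\ge1$,*
$$\delta_m\ge\frac{\omega_m}{2}\qquad\text{and}\qquad\delta_{m'}\le C\,(\ln n)^3(\ln N)\,\omega_m\quad\text{for some }m'\le Cm(\ln n)^2.$$
*The upper bound is achieved with payments of absolute value at most $C(\ln n)^2\ln N$.*

*Proof of the lower bound.* Take a rule with distortion $\delta$ and a ball $B(a,\rho)$ of width $w>0$. Let $D$ be spanned by $\mathbf 1$ and the rows of $X(a)$. For some $b$ in the ball, $Y(b)$ is at distance at least $w$ from $D$. By duality, there is a vector $z$ annihilated by $D$ with $\|z\|_1=1$ and $Y(b)z\ge w$.

The vectors $|z|$ and $|z|\pm z$ are beliefs, and all three give the same answers to $X(a)$. By Lemma 2, the function $f=v_b-v_a$ satisfies
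$$\tfrac12f(|z|+z)+\tfrac12f(|z|-z)-f(|z|)\ \ge\ w^2.$$
Since $|f|\le\rho\delta$, we obtain $2\rho\delta\ge w^2$. ∎

### 3.2. Proof of the Upper Bound: One Rule for Each Scale

We split $Y$ into components, one for each distance scale. Components at short scales are small, so they can be scored on small balls. The following standard lemma limits the number of questions. Appendix B recalls its proof.

**Lemma 4.** *Let $\alpha=2\lceil\log_2n\rceil$ and $\beta=1+\lceil\log_2n\rceil$. For every integer $\rho\ge1$, there is a partition of $A$ in which each cell lies in a ball of radius $\alpha\rho$, and each ball of radius $\rho$ meets at most $\beta$ cells.*

Let $J=\lceil\log_2\operatorname{diam}G\rceil$. For $0\le j<J$, let $\Pi_j$ be the partition of Lemma 4 with $\rho=2^j$. Let $\Pi_J=\{A\}$, which has the same two properties for $\rho=2^J$.

For each cell of each $\Pi_j$, choose a space attaining its width. Let $Y^j(b)$ be a best approximation to $Y(b)$ from the space of the cell of $\Pi_j$ that contains $b$. Then
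$$\|Y(b)-Y^j(b)\|_\infty^2\le\min\{1,\ \alpha2^j\omega_m\}.$$
Write $Y=Z^0+\dots+Z^{J+1}$, where
$$Z^0=Y-Y^0,\qquad Z^j=Y^{j-1}-Y^j\quad(1\le j\le J),\qquad Z^{J+1}=Y^J.$$
Put $\epsilon_j=\max_b\|Z^j(b)\|_\infty\le2$. We have $\epsilon_0^2\le\alpha\omega_m$. Since $(1+\sqrt2)^2<6$, we also have $\epsilon_j^2\le6\alpha2^{j-1}\omega_m$ for $1\le j\le J$.

*Payments.* Score $Z^0$ by the nested rule of radius $0$, and $Z^j$ by the nested rule of radius $2^{j-1}$ for $1\le j\le J$. Use a single group of states throughout. By Proposition 1, each of these rules has distortion at most $12e\,\alpha\,\omega_m\ln N$. All vectors $Z^{J+1}(b)$ lie in one space $D$. Score them by $\epsilon_{J+1}^2S_D$, whose value does not depend on the action. Pay $J+2$ times the sum of these $J+2$ scores.

*Incentives.* If a report misstates $Z^j(a)p$ by $x_j$, it costs at least $(J+2)\sum_jx_j^2\ge(\sum_jx_j)^2$. This is (1). The distortion is at most $12e\,\alpha(J+2)^2\omega_m\ln N$. By Lemma 3(4), payments are at most $24e(J+2)^2\ln N$ in absolute value.

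*Questions.* Every statistic scored after action $a$ lies in the span of $Y(a)$ and the spaces of those cells of $\Pi_j$ that meet $B(a,2^j)$, for $0\le j\le J$. Constants need not be asked, so $1+(J+1)\beta m$ questions suffice. Since $\alpha$, $\beta$ and $J$ are $O(\ln n)$, Theorem 1 follows. ∎

On the complete graph, the logarithms can be removed.

**Proposition 2.** *On every connected graph, $\delta_{m+1}\le w_m(A)^2$. On the complete graph, for $m\ge2$,*
$$\tfrac12w_m(A)^2\le\delta_m\le w_{m-1}(A)^2.$$

*Proof.* Let $D$ attain $w=w_m(A)$. Write $Y=Y'+Z$ with $Y'(a)\in D$ and $\|Z(a)\|_\infty\le w$, so that $\|Y'(a)\|_\infty\le2$. Ask $Y(a)$ and at most $m$ questions that span $D$ together with $\mathbf 1$. For $\eta>0$, pay
$$4(1+1/\eta)\,S_D(q,\theta)+(1+\eta)\big(2zZ(a,\theta)-z^2\big),\qquad z=Z(a)q.$$
Condition (1) follows from $(x+y)^2\le(1+1/\eta)x^2+(1+\eta)y^2$. The value of the first term does not depend on $a$. The value of the second lies in $[0,(1+\eta)w^2]$. Let $\eta\to0$. The lower bound is that of Theorem 1. ∎

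### 3.3. Examples

For $1\le m<n$, let $\rho_m$ be the least radius at which some ball contains more than $m$ actions. Balls of smaller radius have width zero, so
$$\omega_m\le w_m(A)^2/\rho_m.\tag{3}$$
We also use the inner-product form of the Johnson–Lindenstrauss (1984) lemma. If $Y(a,\theta)=\langle f_a,g_\theta\rangle$ with $\|f_a\|_2\|g_\theta\|_2\le\gamma$ for all $a$ and $\theta$, then
$$w_m(A)^2\le C\gamma^2\ln(n+N)/m.\tag{4}$$

**Example 1 (Investment and numerical guesses).** Let $A=\Theta=\{1,\dots,n\}$, let $G$ be the line, and let each $Y(a)$ be the indicator of an interval of states. This covers the chance that a holding of one risky asset earns a return in a given range. It also covers the chance that a guess is within a given distance of the truth.

Each interval is a disjoint union of $O(\ln n)$ dyadic intervals, and each state lies in $O(\ln n)$ dyadic intervals. So (4) holds with $\gamma=O(\ln n)$. By (3) and Theorem 1,
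$$\delta_m\le C(\ln n)^{O(1)}/m^2.$$

The exponent $2$ is exact for $Y(a,\theta)=\mathbf 1\{a=\theta\}$. If $n\ge2m+3$, some ball of radius $m+1$ carries an identity submatrix of order $2m+3$. Any approximation to it of rank at most $m+1$ has total squared error at least $m+2$. The squared width of the ball is therefore at least $(m+2)/(2m+3)^2$, and $\delta_m\ge c/m^2$.

**Example 2 (A true-or-false test).** With $I\ge2$ items, $A=\Theta=\{-1,1\}^I$ and $G$ is the hypercube. For the chance of full marks, $Y$ is the identity matrix, and zero distortion takes $2^I-1$ questions. Yet Proposition 2 and (4) give $\delta_m\le CI/m$.

Passing the test behaves differently. Let $I$ be odd and $Y(a,\theta)=\operatorname{sign}\sum_ia_i\theta_i$, which records whether most answers are correct. The singular values of $2^{-I}Y$ are the absolute Fourier coefficients of the majority function. At each odd level $j$, the $\binom Ij$ coefficients are equal and their squares sum to at least $cj^{-3/2}$ (O'Donnell 2014, Section 5.3).

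For large $I$, every level between $I/3$ and $2I/3$ has at least $2^{0.91I}$ coefficients. By the Eckart–Young theorem, $w_m(A)^2$ is at least the sum of all but the $m+1$ largest squared coefficients. Hence, for large odd $I$,
$$w_m(A)^2\ge cI^{-1/2}\quad\text{and}\quad\delta_m\ge cI^{-3/2}\qquad\text{whenever }m\le2^{0.9I}.$$
Distortion $I^{-2}$ thus takes $O(I^3)$ questions for full marks and exponentially many for passing.

## 4. The Worst Case: Matching Bounds

### 4.1. The Sharp Rate

**Theorem 2.** *Let $G$ be a connected graph and $m\ge1$.*

1. *If $m<n$, then every $Y$ satisfies*
$$\delta_{2m}(Y)\le\min\Big\{1,\ \frac{2e\ln\lceil N/m\rceil}{\rho_m}\Big\}.$$
2. *If $101m<n$ and $N\ge Cm\ln^2(2m)$, then some $Y$ satisfies*
$$\delta_m(Y)\ge c\,\min\Big\{1,\ \frac{\ln(N/m)}{\rho_{101m}}\Big\}.$$

**Corollary 1.** *Let $G$ be the product of $I$ lines of equal length. For $m\ge2$, under the conditions of Theorem 2(2), $\sup_Y\delta_m(Y)$ is of order $\min\{1,\ m^{-1/I}\ln(N/m)\}$, with constants depending only on $I$.*

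The corollary follows because $\rho_m$ is of order $m^{1/I}$ on such a grid.

Theorem 2 also shows that the factor $\ln N$ in Theorem 1 cannot be dropped. On the line, $\omega_m\le2/m$ for every $Y$ by (3). With exponentially many states, however, some $Y$ has distortion bounded away from zero even with $\lfloor n/102\rfloor$ questions.

### 4.2. Proof of Theorem 2: A Tour of the Graph

For part 1, apply Proposition 1 to $Y$ with radius $\rho_m-1$ and at most $m$ groups of at most $\lceil N/m\rceil$ states. The bound $1$ comes from the single payment $2rY(a,\theta)-r^2$, whose value lies in $[0,1]$.

For part 2, the argument of Theorem 1 is too weak because it splits a belief only once. We instead walk through $L$ actions and split the belief at each, without changing the answers that would be given at a base action. The next lemma, proved in Appendix A, supplies a statistic for which this is possible whatever those questions are.

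**Lemma 5.** *Let $h,L$ be positive integers with $k=hL\ge100m$, and put $R=h2^L$. Suppose $N\ge R\ln(25R)$. Then there are questions $Y_{jt}\in\{-1,1\}^\Theta$, for $1\le j\le h$ and $1\le t\le L$, with the following property. For every matrix $X$ with at most $m$ rows, there are beliefs $p_{j\sigma}$, indexed by $j$ and $\sigma\in\{-1,1\}^L$, such that all $Xp_{j\sigma}$ are equal and*
$$\sum_{j=1}^h\sum_{t=1}^L\mathbb E_\sigma\big[\sigma_t\,Y_{jt}\,p_{j\sigma}\big]\ \ge\ \frac{k}{96},\tag{5}$$
*where $\sigma$ is uniform.*

*Parameters.* Put $x=N/m$, $L=\min\{m,\lfloor\tfrac14\log_2x\rfloor\}$ and $h=\lceil100m/L\rceil$. For $C$ large, $x$ is large and $L\ge1$. We have $100m\le k\le101m$ and $R\le100m\,x^{1/4}$. Since $\ln(2m)\le\sqrt x$, it follows that $R\ln(25R)=O(mx^{3/4})$. This is at most $N$ for $C$ large, so Lemma 5 applies.

*The statistic.* Let $\rho=\rho_{101m}$, and choose an action $o$ with $|B(o,\rho)|>101m$. The $k$ actions nearest to $o$ lie in this ball and induce a connected subgraph. List them in the order in which a depth-first traversal of a spanning tree first visits them. The distances between consecutive actions sum to at most $2k$. Cut the list into $h$ consecutive segments $(b_{j1},\dots,b_{jL})$. Set $Y(b_{jt})=Y_{jt}$, and set $Y=0$ at all other actions.

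*The tour.* Take an $m$-question rule with distortion $\delta$, and apply Lemma 5 to $X=X(o)$. Fix $j$ and define
$$P_t=\mathbb E[p_{j\sigma}\mid\sigma_1,\dots,\sigma_t],\qquad\xi_{jt}=Y_{jt}(P_t-P_{t-1}),\qquad f_t=v_{b_{jt}}-v_o.$$
The beliefs $P_0,\dots,P_L$ form a martingale along which $X(o)P_t$ is constant. Lemma 2, applied conditionally on $\sigma_1,\dots,\sigma_{t-1}$, gives
$$\mathbb E\xi_{jt}^2\le\mathbb Ef_t(P_t)-\mathbb Ef_t(P_{t-1}).$$
Summing over $t$ and regrouping,
$$\sum_{t=1}^L\mathbb E\xi_{jt}^2\le\mathbb Ef_L(P_L)-f_1(P_0)+\sum_{t<L}\mathbb E\big[f_t(P_t)-f_{t+1}(P_t)\big]\le\delta\Big(2\rho+\sum_{t<L}d(b_{jt},b_{j,t+1})\Big).$$
Summing over $j$ yields $\sum_{j,t}\mathbb E\xi_{jt}^2\le\delta(2h\rho+2k)$.

On the other hand, $\sigma_t$ is independent of $P_{t-1}$, so
$$\mathbb E[\sigma_t\xi_{jt}]=\mathbb E[\sigma_tY_{jt}P_t]=\mathbb E[\sigma_tY_{jt}p_{j\sigma}].$$
By (5) and the Cauchy–Schwarz inequality, $\sum_{j,t}\mathbb E\xi_{jt}^2\ge k/96^2$. Therefore
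$$\delta\ \ge\ \frac1{2\cdot96^2}\cdot\frac{L}{\rho+L}.$$
Connectedness gives $\rho\le101m$. So if $L=m$, the last fraction is at least $1/102$. Otherwise $L\ge c\ln x$, and the fraction is at least $\frac12\min\{1,L/\rho\}$. Part 2 follows in both cases. ∎

## 5. Comparison with CWZ

### 5.1. Quadratic Rules

Call a rule *quadratic* if each $v_a$ is a polynomial of degree at most two in $p$. This class contains every rule that scores expectations by weighted squared errors, including the CSR and its rank-reduced and coarse forms. It also contains the Becker–DeGroot–Marschak mechanism used by CWZ.

**Proposition 3.** *Let $m\ge2$ be a power of two, let $N=4m$, and let $G$ be the line on $n=N-1$ actions. Let the $Y(a)$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $N$. Then $\delta_m\le46/m$, but every quadratic $m$-question rule has distortion at least $1/(68\sqrt m)$.*

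The proof is in Appendix A. To guarantee distortion $\varepsilon$ on these problems, nested scoring needs $m$ of order $1/\varepsilon$, while quadratic scoring needs $m$ of order at least $1/\varepsilon^2$.

### 5.2. Exact Elicitation and Scope

By Theorem 1, $\delta_m=0$ forces $w_m(A)=0$, and hence $m\ge\operatorname{rank}Y-1$. So the rank decomposition of CWZ is optimal, up to one question, among rules that must be nondistortionary for every payoff. This needs no assumption on cycles or on linear independence. Examples 1 and 2 show that rank can nevertheless be a poor guide once a little distortion is allowed.

Our upper bounds hold whether or not the experimenter knows $u$. The lower bounds have two restrictions.

First, they concern guarantees that hold across private payoffs, as in Lemma 1. If $u$ is known exactly, one can sometimes do better. The aligned questions of Pęski and Stewart and of CWZ are examples.

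Second, as in CWZ, the questions are a deterministic function of the action. If a supplemental question can be drawn at random after the choice, then asking $Y(a)$ and one random counterfactual, weighted by $n-1$, reproduces the CSR in expectation.

## 6. Related Literature

**Elicitation.** The model of action-dependent questions and the adjacency graph are due to Pęski and Stewart (2025). The CSR, the rank decomposition and the suggestion of trading questions for distortion are due to CWZ. The characterizations in both papers concern exact nondistortion. Lambert, Pennock and Shoham (2008) and Frongillo and Kash (2021) count the reports needed to elicit a statistic exactly, with no task to protect. We know of no earlier bounds on distortion as a function of the number of questions.

**Methods.** Scoring a list of expectations through the maximum-entropy distribution that fits them is known (Grünwald and Dawid 2004; Abernethy et al. 2014). What is added here is the average over nested balls, which turns the monotonicity of that score into a bound on distortion. Averaging over a radius is a familiar device in metric decomposition (Bartal 1996).

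The quantity $w_m$ is a Kolmogorov width, and its inverse is essentially the approximate rank studied by Alon et al. (2013). Lemma 4 belongs to the theory of sparse partitions (Awerbuch and Peleg 1990; Linial and Saks 1993; Jia et al. 2005). Testing uniformly convex functions against martingales goes back to Pisier (1975). In Section 4 the convex function changes along a walk, and the martingale must leave the answers to $m$ arbitrary questions unchanged.

## Appendix A. Proofs

### Proof of Lemma 5

Let $\Sigma=\{1,\dots,h\}\times\{-1,1\}^L$, which has $R$ elements, and write $\operatorname{avg}$ for the uniform average over $\Sigma$. For $y\in\{-1,1\}^{h\times L}$, define
$$\phi_y(j,\sigma)=\frac1L\sum_{t=1}^L\sigma_ty_{jt}.$$
Then $|\phi_y|\le1$ and $\operatorname{avg}\phi_y=0$. Say that a linear space $W\subseteq\mathbb R^\Sigma$ *covers $y$ at level $\lambda$* if some $\psi\in W$ satisfies $\psi\ge\phi_y$ and $\operatorname{avg}\psi\le\lambda$. Put $\eta=1/24$.

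**Step 1.** *A nonzero space $W$ of dimension at most $m+2$ covers at most a fraction $e^{-k/6}$ of all $y$ at level $\eta$.*

The set $K=\{\psi\in W:\psi\ge-1,\ \operatorname{avg}\psi\le\eta\}$ is compact and convex, and it contains a neighborhood of $0$ in $W$. For each covered $y$, choose a witness $\psi_y\in K$. The set $K_y=(1-\eta)\psi_y+\eta K$ lies in $K$ and has relative volume $\eta^{\dim W}$. By averaging over $K$, some $\psi\in K$ belongs to $K_y$ for all $y$ in a set $T$ containing at least a fraction $\eta^{m+2}$ of the covered $y$. We may assume $T$ is nonempty.

For $y\in T$, we have $\psi\ge(1-\eta)\phi_y-\eta\ge\phi_y-2\eta$. Hence
$$\operatorname{avg}\max_{y\in T}\phi_y\le3\eta=1/8.$$
Let $T_j\subseteq\{-1,1\}^L$ be the set of $j$th rows of members of $T$. Let $\nu_j$ be the size of a largest set of coordinates on which $T_j$ takes every sign pattern. Choose a member of $T_j$ that agrees with $\sigma$ on that set, as a function of those coordinates of $\sigma$ alone. The other coordinates then contribute zero in expectation, so $\mathbb E_\sigma\max_{y\in T}\phi_y(j,\sigma)\ge\nu_j/L$. It follows that $\sum_j\nu_j\le k/8$.

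By the lemma of Sauer (1972), $|T_j|\le\sum_{i\le\nu_j}\binom Li$, and this sum is at most $4^{\nu_j}(5/4)^L$. Thus
$$|T|\le\prod_j|T_j|\le(4^{1/8}\cdot5/4)^k\le(3/2)^k.$$
The covered fraction is therefore at most $24^{m+2}(3/4)^k$. Since $m+2\le3k/100$, this is at most $e^{-k/6}$.

**Step 2.** *There is a family $\mathcal W$ of at most $(25R)^{4mR}$ nonzero spaces, each of dimension at most $m+2$, with the following property. For every $W$ of dimension at most $m+1$, some $W'\in\mathcal W$ covers at level $\eta$ every $y$ that $W$ covers at level $\eta/2$.*

Take an orthonormal basis of $W$ and round each entry toward zero to a multiple of $\tau=1/(288R^2)$. Let $W'$ be spanned by the rounded vectors and the constants. Each entry has at most $(25R)^2$ possible values. Padding with zero vectors to $2m\ge m+1$ vectors gives $2mR$ entries, which bounds $|\mathcal W|$.

Suppose $\psi\in W$ is a witness for $y$ at level $\eta/2$. From $\psi\ge-1$ and $\operatorname{avg}\psi\le1$, we get $\|\psi\|_2\le\|\psi\|_1\le3R$. So $\psi$ has at most $R$ coefficients in the basis, each at most $3R$ in absolute value. The same coefficients on the rounded vectors give $\psi'\in W'$ with $\|\psi'-\psi\|_\infty\le3R^2\tau=\eta/4$. Then $\psi'+\eta/4$ is a witness for $y$ at level $\eta$.

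**Step 3.** *Choice of the questions.*

Draw $y(\theta)$ uniformly and independently for each $\theta\in\Theta$. By Step 1, a given $W'\in\mathcal W$ covers at least $N/2$ of the draws at level $\eta$ with probability at most
$$2^Ne^{-kN/12}\le e^{-7mN}.$$
The assumption on $N$ gives $|\mathcal W|\le e^{4mN}$. So there is a realization in which this happens for no $W'\in\mathcal W$. Fix it, and set $Y_{jt}(\theta)=y_{jt}(\theta)$. By Step 2, every space of dimension at most $m+1$ covers $y(\theta)$ at level $\eta/2$ for fewer than $N/2$ states $\theta$.

**Step 4.** *Choice of the beliefs.*

Let $X$ have at most $m$ rows, and let $\mu$ be the uniform belief. Choose $p_{j\sigma}$ to maximize $\sum_\theta p(\theta)\phi_{y(\theta)}(j,\sigma)$ over beliefs with $Xp=X\mu$. By linear programming duality, this maximum equals $\Psi_{j\sigma}\mu$ for some $\Psi_{j\sigma}$ in the span of $\mathbf 1$ and the rows of $X$ that satisfies
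$$\Psi_{j\sigma}(\theta)\ge\phi_{y(\theta)}(j,\sigma)\qquad\text{for all }\theta.$$

The $R\times N$ matrix with rows $\Psi_{j\sigma}$ has rank at most $m+1$. Its column $\theta$ dominates $\phi_{y(\theta)}$, so every column has nonnegative average. By Step 3, applied to the column space, more than half of the columns have average above $\eta/2$. The average of all entries is thus at least $\eta/4=1/96$. This average is also the average of the $R$ maxima, which equals the left side of (5) divided by $k$. ∎

### Proof of Proposition 3

On the line, $\rho_{m/2}\ge m/4$. Theorem 2(1) therefore gives $\delta_m\le8e\ln8/m\le46/m$.

Now take a quadratic rule with distortion $\delta$. The numbers $z_a=Y(a)p$ are affine coordinates on $\Delta(\Theta)$. The uniform belief is $z=0$. The point masses are the columns $y_\theta$ of $Y$, and $N^{-1}\sum_\theta y_\theta y_\theta^\top$ is the identity matrix.

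Write $v_a=z^\top Q_az$ plus an affine function, with $Q_a$ symmetric. Apply Lemma 2 to small symmetric splits of the uniform belief. Part 2 gives $z^\top Q_az\ge z_a^2$ for all $z$. Part 1 shows that this positive semidefinite form vanishes on a subspace of codimension at most $m$. Hence $\operatorname{rank}Q_a\le m$.

Let $M_a=Q_{a+1}-Q_a$. For two beliefs $z$ and $z'$, the average of $v_{a+1}-v_a$ at these beliefs exceeds its value at their midpoint by $\frac14(z-z')^\top M_a(z-z')$. So
$$|(z-z')^\top M_a(z-z')|\le8\delta.$$
Applying this to the pairs among $0$, $y_\theta$ and $y_{\theta'}$ gives $|y_\theta^\top M_ay_{\theta'}|\le12\delta$. Averaging the squares over $\theta$ and $\theta'$ gives $\operatorname{tr}M_a^2\le144\delta^2$. Since $M_a$ has rank at most $2m$, the matrix $|M_a|=(M_a^2)^{1/2}$ has trace at most $12\delta\sqrt{2m}$.

Put $T=\sum_{a<n}|M_a|$. Then $Q_1+T-Q_a$ is positive semidefinite for every $a$. The space $K=\ker Q_1$ has dimension at least $n-m\ge n/2$, and on it $z^\top Tz\ge z_a^2$ for all $a$.

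Let $T_K$ be the compression of $T$ to $K$, which is therefore positive definite. Let $x_a$ be the orthogonal projection of the $a$th unit vector onto $K$. The last inequality says that $x_a^\top T_K^{-1}x_a\le1$. Summing over $a$ gives $\operatorname{tr}T_K^{-1}\le n$. By the Cauchy–Schwarz inequality,
$$12\,n\,\delta\sqrt{2m}\ \ge\ \operatorname{tr}T\ \ge\ \operatorname{tr}T_K\ \ge\ \frac{(\dim K)^2}{\operatorname{tr}T_K^{-1}}\ \ge\ \frac n4.$$
Hence $\delta\ge1/(48\sqrt{2m})\ge1/(68\sqrt m)$. ∎

## Appendix B. Sparse Partitions

*Proof of Lemma 4.* We use the ball-growing argument of Awerbuch and Peleg (1990) and Linial and Saks (1993). Cells are formed in rounds.

At the start of a round, let $U$ be the set of actions not yet assigned to a cell. While $U$ is nonempty, pick $x\in U$ and the least $i\ge0$ with
$$|B(x,2\rho(i+1))\cap U|\le2\,|B(x,2\rho i)\cap U|.$$
Each failure of this inequality more than doubles the count, so $i\le\log_2n$. Make $B(x,2\rho i)\cap U$ a cell; it lies in a ball of radius $\alpha\rho$. Remove $B(x,2\rho(i+1))$ from $U$ for the rest of the round.

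Each round assigns at least half of the unassigned actions, so there are at most $\beta$ rounds. Two cells from the same round are more than $2\rho$ apart. A ball of radius $\rho$ therefore meets at most one cell from each round. ∎
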